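# Adaptive Batch Sizes Beat Every Static Grid: Exact Batch–Regret Trade-offs for Linear Bandits on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched linear bandits on the $d$-dimensional Euclidean ball, where a learner splits $T$ rounds into $M$ batches and sees rewards only between batches. In the standard batched bandit models, choosing batch sizes from the data is known to give essentially no minimax improvement over a static grid. We show that on the ball the improvement is polynomial. For all $d\ge3$, $T\ge d^2$ and $M\ge2$, the minimax regrets with static and adaptive grids are, up to universal constants,

$$
d\sqrt T\Big(\frac{T}{d^2}\Big)^{\frac1{2^{M+1}-2}}
\qquad\text{and}\qquad
d\sqrt T\max\Big\{1,\Big(\frac{T}{d^{2^{M-1}}}\Big)^{\frac1{2^{M+1}-2}}\Big\}.
$$

Three adaptive batches therefore attain the fully sequential rate $d\sqrt T$ whenever $T\le d^4$. A constant number suffices for any horizon $T=d^\alpha$ with $\alpha>2$, whereas a static grid needs order $\log\log T$. We also determine the rates for products of balls and for contextual bandits with independent Gaussian arms. Finally, we give a fixed nonparametric problem in which adaptive grids improve the exponent of $T$.

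## 1 Introduction

Many experiments run in waves. A firm tunes a campaign over a few mailings, and a clinical study adjusts a treatment over a few cohorts. Before each wave, the experimenter decides what to try and how large the wave should be. The sizes can be fixed at the outset, which gives a *static grid*, or chosen in the light of earlier outcomes, which gives an *adaptive grid*. Adaptive grids complicate planning, so it matters whether they improve performance.

Minimax theory has so far found that they do not. Perchet et al. (2016) showed that a static grid with $O(\log\log T)$ batches suffices for two-armed bandits. Gao et al. (2019) treated any number of arms and proved a nearly matching lower bound for adaptive grids. The same conclusion has since been reached for linear contextual bandits (Ren and Zhou, 2020), Lipschitz bandits (Feng et al., 2022) and kernelized bandits (Ma et al., 2026).

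These results leave open one of the most basic bandit problems, the linear bandit on the Euclidean ball. Its fully sequential minimax regret is of order $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025). General-purpose algorithms come within logarithmic factors of this rate using $O(\log\log T)$ batches (Ruan et al., 2021; Hanna et al., 2023; Yu and Oh, 2025). That number of batches is optimal in the worst case over action sets. We determine the trade-off for the ball and find that it is different.

### 1.1 Main Results

We first prove a lower bound for every policy (Theorem 1), and then give an algorithm that matches it (Theorem 2). On the ball the two bounds differ by a universal constant, with no logarithmic or $M$-dependent loss. The first few rates are as follows.

| Batches | Static grid | Adaptive grid | Adaptive rate is $d\sqrt T$ for |
|---|---|---|---|
| 2 | $d^{2/3}T^{2/3}$ | $d^{2/3}T^{2/3}$ | $T\lesssim d^2$ |
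| 3 | $d^{6/7}T^{4/7}$ | $d\sqrt T+d^{5/7}T^{4/7}$ | $T\lesssim d^4$ |
| 4 | $d^{14/15}T^{8/15}$ | $d\sqrt T+d^{11/15}T^{8/15}$ | $T\lesssim d^8$ |
| 5 | $d^{30/31}T^{16/31}$ | $d\sqrt T+d^{23/31}T^{16/31}$ | $T\lesssim d^{16}$ |

The separation arises because the size of the parameter is easier to learn than its direction. If $\|\theta\|=r$, finding a good action takes about $d^2/r^2$ rounds. Estimating $r$ takes only $d/r^2$ rounds, spent on two random directions. A learner can thus find out that mistakes are cheap long before it can avoid them, and lengthen its next batch accordingly.

We prove both theorems for products of $k$ balls, where each additional factor costs one more batch (Corollary 1). The advantage of adaptive grids disappears once $k\ge M-1$.

The separation also occurs in two other models. Over a Sobolev ellipsoid of smoothness one, three adaptive batches attain the minimax rate $T^{3/4}$. Three static batches incur $\Omega(T^{16/21})$, and no constant number of static batches is enough (Corollary 2). For contextual bandits with independent Gaussian arms, we again find both rates and a polynomial gap between them (Theorem 3).

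### 1.2 Managerial Insights

An early wave can be valuable even when it is too small to identify a good decision. It can measure how much the decision matters, and that determines how large the next wave can safely be. Such a wave should concentrate on a few random designs.

The value of flexible wave sizes also depends on the structure of the decision. It is greatest when all coordinates share one budget. When the decision has many separately constrained parts, whose stakes may differ by orders of magnitude, a schedule fixed in advance is about as good in the worst case.

### 1.3 Other Related Work

Han et al. (2020) studied static grids for Gaussian contextual bandits. Zhang et al. (2021) determined the batch–regret trade-off, up to logarithms, in the worst case over context distributions. Ren and Zhou (2020) proved a lower bound for adaptive grids using $2^M$ correlated Gaussian arms. Theorem 3 shows that their bound cannot extend to independent Gaussian arms.

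Our lower bound uses the grid-crossing events of Gao et al. (2019). It also uses Ren and Zhou's device of placing independent components of different scales in one prior. We need that prior to stay undetectable during the early batches, because the action set has room for only $k$ scales.

Rusmevichientong and Tsitsiklis (2010) used the quadratic loss of a greedy action on the ball. Zhang et al. (2025) estimate $\|\theta\|$ sequentially and then explore and commit. Our algorithm follows that outline, with a norm estimator and a schedule designed for few batches.

Sizing one stage from a scale estimate in the previous stage goes back to Stein (1945). Norm estimation by random projections is also classical (Alon et al., 1999). The gap between detecting and learning a regression vector is studied by Ingster et al. (2010) and Kong and Valiant (2018).

Data-dependent batches are known to be useful for asymptotic instance-dependent guarantees (Jin et al., 2021). Lyu and Huang (2026) separate adaptive from fixed batch boundaries for learners with one bit of memory. We know of no earlier polynomial separation in minimax regret for learners with unrestricted memory.

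## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$, and $\mathbb B$ for the unit ball of the Euclidean norm $\|\cdot\|$ on $\mathbb R^d$. The letters $c$ and $C$ denote positive universal constants that may change between lines. A positive number divided by zero is $+\infty$.

### 2.1 Linear Bandits on a Product of Balls

An action has $k$ blocks, $a=(a_1,\dots,a_k)\in\mathbb B^k$. The ordinary ball is the case $k=1$. The unknown parameter is $\theta=(\theta_1,\dots,\theta_k)\in\mathbb B^k$, and we put $r_j=\|\theta_j\|$. Playing $a_t$ in round $t$ gives the reward

$$
y_t=\sum_{j=1}^k\langle a_{t,j},\theta_j\rangle+\xi_t,
$$

where the $\xi_t$ are independent standard Gaussian variables. The loss of playing $u$ in block $j$ is $L_j(u)=r_j-\langle u,\theta_j\rangle\in[0,2r_j]$.

**Assumption 1.** $d\ge3$, $T\ge d^2$ and $M\ge2$.

**Remark 1.** If $T<d^2$ or $M=1$, the minimax regret is linear in $T$, by Lemma 2 below.

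### 2.2 Static and Adaptive Grids

An $M$-batch policy has a random seed and produces a grid $0=t_0\le t_1\le\dots\le t_M=T$. At time $t_{m-1}$ it chooses $t_m$ and the actions for rounds $t_{m-1}+1,\dots,t_m$. These choices may depend on the seed and on $y_1,\dots,y_{t_{m-1}}$. The grid is *static* if it is deterministic. A policy with a static grid may still adapt its actions between batches.

**Definition 1.** The regret is $R_T=\sum_{t\le T}\sum_{j\le k}L_j(a_{t,j})$. We let $\mathcal R^{\rm ad}$ be the infimum of $\sup_\theta\mathbb E_\theta R_T$ over all $M$-batch policies. We let $\mathcal R^{\rm st}$ be the same infimum over policies with static grids.

### 2.3 The Rate Function

Set

$$
D=d^2,\qquad g=\sqrt d .
$$

After $n$ rounds, a block can be estimated to accuracy $\sqrt{D/n}$. Its norm can be estimated, within a constant factor, down to the smaller scale $\sqrt{D/n}/g$. For $1\le h\le M-1$, define

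$$
\lambda_h=\Big(\sqrt{T/D}\;g^{\,2-2^h}\Big)^{\frac1{2^M-1}},
\qquad
\Psi_h=\sqrt{DT}\,\max\{1,\lambda_h\}. \tag{1}
$$

With the present values of $D$ and $g$, we have $\lambda_h=(T/d^{2^h})^{1/(2^{M+1}-2)}$. We keep $D$ and $g$ as symbols so that the proofs can be reused in Appendix B.

## 3 Fundamental Limits: Lower Bounds for Both Grids

**Theorem 1.** *Under Assumption 1, let $h=\max\{M-k,1\}$. Then*

$$
\mathcal R^{\rm ad}\ge\frac{\Psi_h}{400k^2},
\qquad
\mathcal R^{\rm st}\ge\frac{\Psi_1}{4}.
$$

**Proof outline.** We compare the policy's grid with reference times $T_1,\dots,T_M$. Batch $m$ is *bad* if it starts by $T_{m-1}$ and lasts until $T_m$. Suppose that one of the first $h$ batches is likely to be bad when $\theta=0$. We then plant a signal too weak to be detected, so that the batch stays bad. Otherwise, we plant one signal for each remaining batch, each in its own block. These signals are undetectable while the first $h$ batch sizes are chosen. Each is also too weak to be learned before its own batch begins, if that batch is bad.

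### 3.1 Construction of the Priors

Given radii $r_1,\dots,r_k\in[0,1]$, let $\Pi$ be the prior with coordinates $\theta_{j,i}=r_j\sigma_{j,i}/\sqrt d$, where the $\sigma_{j,i}$ are independent uniform signs. Write $\mathbb P_\Pi$ for the resulting law, and $\mathbb P_0$ for the law under $\theta=0$. For real $N\ge0$, let $\mathcal H_N$ be generated by the seed and the rewards of rounds $t\le\min\{N,T\}$.

**Lemma 1.** *For every event $F\in\mathcal H_N$,*

$$
|\mathbb P_\Pi(F)-\mathbb P_0(F)|\le g\sqrt{N/D}\,\Big(\sum_jr_j^2\Big)^{1/2}.
$$

*Proof.* On $\mathcal H_N$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\frac12\mathbb E_0\sum_{t\le\min\{N,T\}}\langle a_t,\theta\rangle^2$. Its average over $\Pi$ is at most $N\sum_jr_j^2/(2d)$. The claim follows from convexity of the divergence, Pinsker's inequality and $d=D/g^2$. ∎

### 3.2 Regret on a Bad Event

**Lemma 2.** *Let $m\in[M]$, let $N\ge0$ and $n>0$ be real, and put $B=\{t_{m-1}\le N,\ t_m\ge n\}$. For every $d\ge1$ and every block $j$,*

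$$
\mathbb E_\Pi R_T\ge n\,r_j\Big(\mathbb P_\Pi(B)-r_j\sqrt{N/D}\Big).
$$

*Proof.* We may assume $n\le T$, since otherwise $B$ is empty. Let $s=r_j/\sqrt d$ and $\mu=\mathbb E_\Pi[\theta_j\mid\mathcal H_N]$. For each coordinate $i$,

$$
\mathbb E_\Pi\big[\mathbb E_\Pi[\sigma_{j,i}\mid\mathcal H_N]^2\big]
\le2I(\sigma_{j,i};\mathcal H_N)
\le2I(\sigma_{j,i};\mathcal H_N\mid\text{all other signs})
\le s^2\,\mathbb E_\Pi\sum_{t\le\min\{N,T\}}a_{t,j,i}^2 .
$$

The first step is Pinsker's inequality, and the second uses independence of the signs. The third bounds the mutual information by the average divergence from the law in which $\theta_{j,i}$ is replaced by zero. Summing over $i$ gives

$$
\mathbb E_\Pi\|\mu\|^2\le s^4\,\mathbb E_\Pi\sum_{t\le\min\{N,T\}}\|a_{t,j}\|^2\le r_j^4N/D. \tag{2}
$$

The event $B$ belongs to $\mathcal H_N$. For $t\le\lceil n\rceil$, the vector $\mathbf 1_Ba_{t,j}$ is also $\mathcal H_N$-measurable, because on $B$ that action is chosen no later than $t_{m-1}$. Hence

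$$
\mathbb E_\Pi[\mathbf 1_BL_j(a_{t,j})]
=r_j\mathbb P_\Pi(B)-\mathbb E_\Pi[\mathbf 1_B\langle a_{t,j},\mu\rangle]
\ge r_j\mathbb P_\Pi(B)-r_j^2\sqrt{N/D}.
$$

Sum over these rounds and use that all losses are nonnegative. ∎

Taking $m=M$, $N=n=T$ and $r_1=\frac12\sqrt{D/T}$ gives the familiar bound $\sqrt{DT}/4$. This proves the adaptive bound when $\lambda_h<1$. From now on we assume $\lambda_h\ge1$.

### 3.3 Choice of the Scales

Write $\Psi=\Psi_h$ and $\eta=D/\Psi$. Let $g_m=g$ for $m<h$, and $g_m=1$ for $m\ge h$. Define

$$
\Delta_1=1,\qquad \Delta_{m+1}=\sqrt{\eta\Delta_m}\,/g_m .
$$

Solving the recursion and using (1) gives

$$
\Delta_M=\eta\big(\eta^{-1}g^{\,2-2^h}\big)^{2^{1-M}}=\eta\lambda_h^2=\Psi/T .
$$

In particular $\Delta_M\ge\eta$. Since $\Delta_m=g_m^2\Delta_{m+1}^2/\eta$, backward induction shows that $1=\Delta_1\ge\dots\ge\Delta_M\ge\eta$.

We discount the early batches geometrically, which avoids any loss in $M$. Put $p=1/(10k)$ and $\nu_m=\max\{h-m,0\}$. For $m\in[M]$, set

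$$
p_m=2^{-\nu_m}p,\qquad
T_m=16^{\nu_m}\frac{\Psi}{\Delta_m},\qquad
\rho_m=8^{-\nu_m}\frac{p\Delta_m}{4},
$$

and let $T_0=0$. Then $T_M=T$ and $\rho_m\le1$. For $m\ge2$,

$$
g_{m-1}\sqrt{T_{m-1}/D}=4^{\nu_{m-1}}/\Delta_m. \tag{3}
$$

Because $\nu_{m-1}\le\nu_m+1$, every $m\in[M]$ satisfies

$$
g_{m-1}\,\rho_m\sqrt{T_{m-1}/D}\le p_m,
\qquad
T_m\rho_mp_m=\frac{p^2\Psi}{4}=\frac{\Psi}{400k^2}. \tag{4}
$$

Define the bad events $B_m=\{t_{m-1}\le T_{m-1},\ t_m\ge T_m\}$. There is always a first index $m\in[M]$ with $t_m\ge T_m$, and $B_m$ holds for that index. This does not require the $T_m$ to be increasing or to be at most $T$.

### 3.4 Some Bad Event Is Likely

By Lemma 2 and (4), it suffices to find an index $m$ and a prior $\Pi$ such that some block has radius $\rho_m$ and $\mathbb P_\Pi(B_m)\ge2p_m$.

**Case 1: $\mathbb P_0(B_m)\ge3p_m$ for some $m\le h$.** Give one block radius $\rho_m$ and the others radius zero. We have $B_m\in\mathcal H_{T_{m-1}}$ and $g_{m-1}=g$. Lemma 1 and (4) then give $\mathbb P_\Pi(B_m)\ge2p_m$.

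**Case 2: $\mathbb P_0(B_m)<3p_m$ for all $m\le h$.** Let

$$
F=\{t_m<T_m\text{ for all }m\in[h]\}.
$$

The complement of $F$ is covered by $B_1,\dots,B_h$, so $\mathbb P_0(F)\ge1-6p$. Also $F\in\mathcal H_{T_{h-1}}$, since on $F$ the times $t_1,\dots,t_h$ are all chosen by time $T_{h-1}$.

Assign the $M-h\le k$ radii $\rho_{h+1},\dots,\rho_M$ to distinct blocks, and give any other block radius zero. Each radius is at most $p\Delta_h/4$. If $h\ge2$, Lemma 1 and (3) show that this prior changes the probability of $F$ by at most $\sqrt k\,p$. If $h=1$, the probability does not change. Thus

$$
\mathbb P_\Pi(F)\ge1-6p-\sqrt k\,p\ge0.3 .
$$

Since $F$ is covered by $B_{h+1},\dots,B_M$, some $m>h$ has $\mathbb P_\Pi(B_m)\ge0.3/k\ge2p_m$. This proves the adaptive bound.

**Static grids.** Use the scales of Section 3.3 with $h=1$, noting that $\lambda_1\ge1$. For a deterministic grid, some $B_m$ holds surely. Lemma 2 with radius $\Delta_m/2$, together with (3), gives regret at least $T_m\Delta_m/4=\Psi_1/4$. This completes the proof of Theorem 1. ∎

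**Remark 2.** The separation comes from using the data, and cannot be obtained by randomizing the grid. If the grid is random but ignores the rewards, some $B_m$ has probability at least $1/M$ under every parameter. The radius $\Delta_m/(2M)$ then gives regret at least $\Psi_1/(4M^2)$.

## 4 Achievable Guarantees: A Matching Upper Bound

### 4.1 Probe, Pace and Commit

A *measurement* of block $j$ along a unit vector $u$ takes two rounds. We play $u$ and then $-u$ in that block, holding the other blocks fixed. Half the difference of the two rewards equals $\langle u,\theta_j\rangle$ plus independent noise of variance $1/2$.

For real $n>0$, the routine $\mathrm{Probe}(j,n)$ has two parts.

1. **Direction.** Take $\lceil n/d\rceil$ measurements along each coordinate vector. Let $\hat\theta$ be the vector of averages, and return $\hat a=\hat\theta/\|\hat\theta\|$.
2. **Size.** Draw two independent uniform unit vectors and take $\lceil n\rceil$ measurements along each. Let $Y_1,Y_2$ be the averages, and return $\hat r=\sqrt{d(Y_1^2+Y_2^2)}$.

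The algorithm gives each batch a regret budget and divides that budget by the estimated cost of a round.

> **Algorithm 1: Probe, Pace and Commit (PPC)**
>
> Set $h=\max\{M-k,1\}$, $\Psi=\Psi_h$ and $b_m=2^{m-M}\Psi$. For each block, initialize $\hat r_{0,j}=\hat\ell_{0,j}=1$ and $\hat a_{0,j}=0$.
>
> For batches $m=1,\dots,M-1$:
>
> 1. For each $j$, set $n_{m,j}=b_m/\max\{\hat r_{m-1,j},\hat\ell_{m-1,1},\dots,\hat\ell_{m-1,k}\}$.
> 2. Run $\mathrm{Probe}(j,n_{m,j})$ for $j=1,\dots,k$ in turn. While block $j$ is probed, each other block $i$ plays $\hat a_{m-1,i}$.
> 3. At the end of the batch, compute the outputs $\hat a_{m,j}$ and $\hat r_{m,j}$. Set $\hat\ell_{m,j}=\min\{\hat r_{m,j},\,D/(n_{m,j}\hat r_{m,j})\}$.
>
> In batch $M$, play $(\hat a_{M-1,j})_{j\le k}$. Stop whenever round $T$ is reached.

Here $\hat\ell_{m,j}$ estimates the loss of $\hat a_{m,j}$. On a single ball the rule is simply $n_m=b_m/\hat r_{m-1}$. The algorithm never tests whether a norm exceeds a threshold. It therefore needs only first moments of its estimates, and it loses no logarithmic factors.

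**Theorem 2.** *Under Assumption 1, let $h=\max\{M-k,1\}$. Then*

$$
\mathcal R^{\rm ad}\le Ck^2\Psi_h,
\qquad
\mathcal R^{\rm st}\le Ck^2\Psi_1 .
$$

Theorems 1 and 2 with $k=1$ give the rates in the abstract. They also have two consequences, proved in Appendix A.

**Corollary 1.** *Regret $O(k^2d\sqrt T)$ is attainable with $k+\lceil\log_2\log_dT\rceil$ adaptive batches. Now fix $k$ and $\alpha>2$, let $T=\lfloor d^\alpha\rfloor$, and let $d\to\infty$. The least number of adaptive batches that gives regret $O(d\sqrt T)$ is exactly $k+\lceil\log_2\alpha\rceil$. Static grids need $\log_2\log T-O(1)$ batches.*

**Corollary 2.** *Let the action set be the unit ball of $\ell_2$, and let $\theta$ range over $\{\theta:\sum_ii^{2\beta}\theta_i^2\le1\}$ for a fixed $\beta>0$. Put $\gamma=\beta/(2\beta+2)$. The following hold with constants depending only on $\beta$.*

1. *The fully sequential minimax regret is $\Theta(T^{1-\gamma})$, and $2+\lceil\log_2(1+\beta)\rceil$ adaptive batches attain it.*
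2. *Every policy with a static grid of $M$ batches has worst-case regret $\Omega(T^{(1-\gamma)/(1-\gamma^M)})$. Static grids therefore need $\Omega(\log\log T)$ batches to attain the sequential rate.*

### 4.2 Regret Analysis

We first establish the properties of one probe. We then compare the algorithm with a deterministic sequence, and finally sum the regret over the batches.

#### 4.2.1 Accuracy of one probe

**Lemma 3.** *Let $c_0=6$. The routine $\mathrm{Probe}(j,n)$ uses at most $c_0(n+\sqrt D)$ rounds. Its two outputs are independent and satisfy*

$$
\mathbb E\hat r\le c_0\Big(r_j+\frac{\sqrt{D/n}}{g}\Big),\qquad
\mathbb E\frac1{\hat r}\le\frac{c_0}{r_j},\qquad
\mathbb EL_j(\hat a)\le c_0\min\Big\{r_j,\frac{D}{nr_j}\Big\}.
$$

*Proof.* The number of rounds is at most $2(n+d)+4(n+1)\le6(n+d)$. The two outputs use disjoint sources of randomness. The first inequality follows from $\mathbb E\hat r^2\le2r_j^2+d/n$. The other two are trivial when $r_j=0$, so let $r_j>0$.

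For $d\ge3$, a coordinate of a uniform unit vector has density at most

$$
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}} .
$$

Adding independent noise preserves a bound on the density. Thus $\sqrt d\,(Y_1,Y_2)$ has density at most $1/(2\pi r_j^2)$, and $\mathbb P(\hat r\le s)\le s^2/(2r_j^2)$. It follows that

$$
\mathbb E\frac1{\hat r}\le\int_0^\infty\min\Big\{1,\frac1{2r_j^2x^2}\Big\}\,dx=\frac{\sqrt2}{r_j}.
$$

Finally, $\|\hat a-\theta_j/r_j\|\le2\|\hat\theta-\theta_j\|/r_j$, so

$$
L_j(\hat a)=\frac{r_j}2\Big\|\hat a-\frac{\theta_j}{r_j}\Big\|^2\le\frac{2\|\hat\theta-\theta_j\|^2}{r_j}. \tag{5}
$$

The last inequality of the lemma follows from $\mathbb E\|\hat\theta-\theta_j\|^2\le D/(2n)$ and $L_j\le2r_j$. ∎

In the algorithm, Lemma 3 holds conditionally on the history before each batch.

#### 4.2.2 A deterministic comparison sequence

Fix $\theta$. For $m\ge0$, let $\eta_m=20kc_0D/b_m$, so that $\eta_{m-1}=2\eta_m$. Define $\ell_0=\max\{1,\eta_0\}$ and

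$$
\ell_m=\max\Big\{\eta_m,\ \frac{\sqrt{\eta_m\ell_{m-1}}}{g},\ \max_{j\le k}\min\Big\{r_j,\frac{\eta_m\ell_{m-1}}{r_j}\Big\}\Big\}. \tag{6}
$$

**Lemma 4.** *For $0\le m\le M-1$ and every block $j$,*

$$
\mathbb E\hat r_{m,j}\le2c_0(r_j+\ell_m),\qquad
\mathbb E\hat\ell_{m,j}\le3c_0\ell_m,\qquad
\mathbb EL_j(\hat a_{m,j})\le3c_0\ell_m .
$$

*Proof.* The claims hold for $m=0$ because $r_j\le1\le\ell_0$. Suppose they hold for $m-1$. Bounding the maximum in Step 1 by a sum gives

$$
z:=D\,\mathbb E\frac1{n_{m,j}}
\le\frac{5kc_0D}{b_m}(r_j+\ell_{m-1})
=\frac{\eta_m}{4}(r_j+\ell_{m-1}). \tag{7}
$$

By (6) and $g\ge1$,

$$
\frac{\sqrt z}{g}\le\frac12\sqrt{\eta_mr_j}+\frac12\ell_m\le r_j+\ell_m .
$$

Lemma 3 and Jensen's inequality now give $\mathbb E\hat r_{m,j}\le c_0(2r_j+\ell_m)$, which implies the first claim.

By Lemma 3 again, both $\mathbb E\hat\ell_{m,j}$ and $\mathbb EL_j(\hat a_{m,j})$ are at most

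$$
c_0\min\Big\{2r_j+\ell_m,\frac z{r_j}\Big\}
\le c_0\Big(\ell_m+2\min\Big\{r_j,\frac{\eta_m\ell_{m-1}}{r_j}\Big\}\Big)
\le3c_0\ell_m .\qquad∎
$$

The next lemma rests on the fact that each block can slow the recursion only once.

**Lemma 5.** $\ell_{M-1}\le80kc_0\Psi/T$.

*Proof.* Since $\ell_{m-1}\ge\eta_m$, every term in (6) is at most $\sqrt{\eta_m\ell_{m-1}}$. Therefore

$$
\ell_m\le\sqrt{\eta_m\ell_{m-1}}\le\ell_{m-1}.
$$

Call an index $m$ *slow* if the third term in (6) strictly exceeds the other two. Some block then satisfies $\ell_m=\min\{r_j,\eta_m\ell_{m-1}/r_j\}>\eta_m$, which forces

$$
\ell_m\le r_j<\ell_{m-1}.
$$

The intervals $[\ell_m,\ell_{m-1})$ are disjoint, so at most $k$ indices are slow. Hence the set $S$ of indices in $[M-1]$ that are not slow has at least $h-1$ elements.

Put $u_m=\log(\ell_m/(2\eta_m))$. Using $\eta_{m-1}=2\eta_m$, we obtain

$$
u_m\le\max\Big\{0,\ \frac{u_{m-1}}2-\mathbf 1\{m\in S\}\log g\Big\}.
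$$

Also $u_0\le\log(\Psi/D)$, because $\eta_0\ge D/\Psi$ and $\Psi\ge D$. Iterating gives

$$
u_{M-1}\le\max\Big\{0,\ 2^{1-M}\Big(\log\frac\Psi D-\sum_{m\in S}2^m\log g\Big)\Big\}.
$$

We have $\sum_{m\in S}2^m\ge2^h-2$. With $\bar\lambda=\max\{1,\lambda_h\}$, definition (1) gives $(\Psi/D)\,g^{2-2^h}\le\bar\lambda^{2^M}$. Thus $e^{u_{M-1}}\le\bar\lambda^2$, and

$$
\ell_{M-1}\le2\eta_{M-1}\bar\lambda^2=\frac{80kc_0D\bar\lambda^2}{\Psi}=\frac{80kc_0\Psi}{T}.\qquad∎
$$

#### 4.2.3 Summing the regret

We now prove Theorem 2. If $M$ exceeds $2+\lceil\log_2\log_2T\rceil$, we use only that many batches. The rate (1) is then already at most $2\sqrt{DT}$. We may therefore assume $M\sqrt D\le C\Psi$.

Losses are nonnegative, so we may analyze a longer run that completes the first $M-1$ batches and then commits for $T$ rounds. By Lemmas 4 and 5, the commitment costs at most $3c_0kT\ell_{M-1}\le Ck^2\Psi$.

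Consider block $j$ in a batch $m<M$. Lemma 3, or the initialization when $m=1$, gives $r_j\mathbb En_{m,j}\le c_0b_m$. Its expected loss during its own probe is therefore at most

$$
2r_jc_0(\mathbb En_{m,j}+\sqrt D)\le C(b_m+\sqrt D).
$$

During the other probes it plays $\hat a_{m-1,j}$, for at most $kc_0(b_m/\hat\ell_{m-1,j}+\sqrt D)$ rounds. We claim that

$$
\mathbb E\frac{L_j(\hat a_{m-1,j})}{\hat\ell_{m-1,j}}\le C .
$$

This is clear for $m=1$. For $m\ge2$, condition on the history before batch $m-1$ and write $n=n_{m-1,j}$. We have $1/\hat\ell\le1/\hat r+n\hat r/D$, and the two outputs of a probe are independent. By Lemma 3, the conditional expectation is at most

$$
c_0^2\min\Big\{r_j,\frac D{nr_j}\Big\}\Big(\frac1{r_j}+\frac{nr_j}{D}+\sqrt{\frac nD}\Big)\le3c_0^2
$$

when $r_j>0$, and it is zero when $r_j=0$. This proves the claim.

Batch $m$ therefore costs at most $Ck^2(b_m+\sqrt D)$ over all blocks. Since $\sum_{m<M}b_m\le\Psi$, the adaptive bound follows.

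**Static grids.** Use $h=1$ and replace $g$ by $1$. This leaves $\Psi_1$ unchanged and keeps Lemma 3 valid. Recursion (6) becomes $\ell_m=\sqrt{\eta_m\ell_{m-1}}$, which does not depend on $\theta$. In Step 1, use

$$
n_{m,j}=b_m/\max\{\hat r_{m-1,j},\ell_{m-1}\}.
$$

Pad batch $m$ to the fixed length $\lceil kc_0(b_m/\ell_{m-1}+\sqrt D)\rceil$ by playing $(\hat a_{m-1,j})_j$. Inequality (7) still holds, and hence so do Lemmas 4 and 5. The probes and the commitment are bounded as before. In each remaining round of batch $m$, a block has expected loss at most $\min\{2,3c_0\ell_{m-1}\}$. The batch again costs at most $Ck^2(b_m+\sqrt D)$, which proves the static bound. ∎

## 5 Discussion

On the ball, the number of batches needed for the sequential rate is governed by $\log\log_dT$. Static grids miss this improvement because they cannot use an early estimate of $\|\theta\|$ to change a batch's length. We close with two directions.

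**Other action sets.** By a linear change of variables, the results for $k=1$ hold for every centered ellipsoid when mean rewards are bounded by one in absolute value. The trade-off for $\ell_p$ balls with $p\ne2$ is not determined here.

**Dependence on the number of blocks.** Our bounds differ by a factor of order $k^4$. Finding the exact dependence would give a sharp interpolation between the ball and the cube.

## Appendix A. Proofs of the Corollaries

**Proof of Corollary 1.** We have $\lambda_h\le1$ exactly when $T\le d^{2^h}$, which gives the first claim. For $T=\lfloor d^\alpha\rfloor$ and fixed $M$, the quantity $\lambda_h$ stays bounded exactly when $2^h\ge\alpha$. Since $\alpha>2$, this is equivalent to $M-k\ge\lceil\log_2\alpha\rceil$. For static grids, bounded $\lambda_1$ requires $2^M=\Omega(\log(T/d^2))=\Omega(\log T)$. ∎

**Proof of Corollary 2.** In this proof, constants may depend on $\beta$, and we may assume that $T$ is large.

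For the upper bound, run PPC on the first $d=\lceil T^{1/(2\beta+2)}\rceil$ coordinates. The remaining coordinates have norm at most $d^{-\beta}$, so ignoring them costs at most $Td^{-\beta}$. The stated number of batches satisfies $2^{M-1}\ge2\beta+2$, and hence $T\le d^{2^{M-1}}$. By Theorem 2, the regret is at most $Cd\sqrt T+Td^{-\beta}\le CT^{1-\gamma}$.

For the lower bounds, fix $N\ge1$. Use the prior of Section 3.1 on the first $d=\lceil N^{1/(2\beta+2)}\rceil$ coordinates, with radius $r=d^{-\beta}/2$. It is supported in the ellipsoid, and $r\sqrt N/d\le1/2$. If $t_{m-1}\le N$ and $t_m\ge n$ hold surely, Lemma 2 gives regret at least $cnN^{-\gamma}$. Taking $N=n=T$ proves the sequential lower bound.

Now consider a static grid with worst-case regret $R$, and discard its empty batches. The same bound gives $t_1\le CR$ and $t_m\le CR\,t_{m-1}^{\gamma}$. Hence $T\le(CR)^{1+\gamma+\dots+\gamma^{M-1}}$, which proves the second claim. ∎

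## Appendix B. Parallel Results for Gaussian Contextual Bandits

In each round the learner now sees $K\ge2$ independent contexts $x_{t,1},\dots,x_{t,K}\sim N(0,I_d)$. It picks an arm $a_t$ and earns $y_t=\langle x_{t,a_t},\theta\rangle+\xi_t$, where $r=\|\theta\|\le1$. Actions may depend on all contexts seen so far and on the rewards of earlier batches. Each $t_m$ is chosen at time $t_{m-1}$. Regret is measured against the best arm in each round.

**Theorem 3.** *Let $T\ge d\ge1$ and $M\ge2$. Up to a factor between $c/K$ and $C\sqrt{\log K}$, the minimax regrets with static and adaptive grids are*

$$
\sqrt{dT}\Big(\frac Td\Big)^{\frac1{2^{M+1}-2}}
\qquad\text{and}\qquad
\sqrt{dT}\max\Big\{1,\Big(\frac{T}{d^{2^{M-2}}}\Big)^{\frac1{2^{M+1}-2}}\Big\}.
$$

These are the rates $\Psi_1$ and $\Psi_{M-1}$ of (1) with

$$
D=d,\qquad g=d^{1/4}.
$$

We prove the counterparts of Lemmas 1–3 for these values, and then apply Sections 3 and 4 with $k=1$. Let $\mu_K\in[1/\sqrt\pi,\sqrt{2\log K}]$ be the expected maximum of $K$ independent standard Gaussian variables.

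### B.1 Regret Upper Bound

For a unit vector $u$, choosing the arm that maximizes $\langle x_{t,a},u\rangle$ has expected regret $\mu_K(r-\langle u,\theta\rangle)$. Choosing arm 1 has expected regret $\mu_Kr$ and plays the role of $u=0$. The losses are thus $\mu_K$ times those on the ball. It suffices to construct a probe that satisfies Lemma 3 with some universal $c_0$.

Play arm 1 for three groups of $\lceil n\rceil$ rounds. Let $\hat\theta^{(i)}$ be the average of $x_{t,1}y_t$ in group $i$. It has mean $\theta$ and covariance

$$
\Sigma=\frac{(1+r^2)I+\theta\theta^\top}{\lceil n\rceil}\preceq\frac3nI .
$$

Return $\hat a=\hat\theta^{(1)}/\|\hat\theta^{(1)}\|$. By (5), its expected loss is at most $\min\{2r,6d/(nr)\}$.

Let $\varepsilon=\sqrt{D/n}/g$ and $U=\langle\hat\theta^{(2)},\hat\theta^{(3)}\rangle$, and return $\hat r=\sqrt{|U|+\varepsilon^2}$. Then

$$
\mathbb EU=r^2,\qquad
\operatorname{Var}U=2\theta^\top\Sigma\theta+\operatorname{tr}\Sigma^2\le6r^2\varepsilon^2+9\varepsilon^4 .
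$$

Hence $\mathbb E|U|\le r^2+3\varepsilon^2$ and $\mathbb E\hat r\le r+2\varepsilon$. If $r\le\varepsilon$, then $1/\hat r\le1/r$. Otherwise, Chebyshev's inequality gives

$$
\mathbb E\frac1{\hat r}\le\frac{\sqrt2}r+\frac{\mathbb P(U<r^2/2)}{\varepsilon}\le\frac{\sqrt2}r+\frac{60\varepsilon}{r^2}\le\frac{62}r .
$$

So Lemma 3 holds with $c_0=62$, and Section 4.2 gives both upper bounds.

### B.2 Regret Lower Bound

Use the prior of Section 3.1 with one block of radius $r\le1/2$. Include the contexts of the first $N$ rounds in $\mathcal H_N$.

**Detection.** Let $N\ge d$. Revealing an independently noised reward for every arm can only increase total variation distance. It produces at most $KN$ independent regression samples, for which we use the standard second-moment computation (Ingster et al., 2010).

Let $\theta,\theta'$ be independent draws from the prior, and put $s=\langle\theta,\theta'\rangle$. For one sample, the product of the two likelihood ratios has null expectation

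$$
\mathbb E_xe^{\langle x,\theta\rangle\langle x,\theta'\rangle}
=\big((1-s-r^2)(1-s+r^2)\big)^{-1/2}\le e^{s+2r^4}.
$$

Here we used $-\log(1-v)\le v+v^2$ for $|v|\le1/2$. Also $\mathbb Ee^{ws}\le e^{w^2r^4/(2d)}$ for every real $w$. With $\zeta=KNr^2/\sqrt d$, it follows that

$$
1+\chi^2\le\exp\big(\zeta^2/2+2KNr^4\big)\le e^{2\zeta^2}.
$$

The total variation distance is at most $\min\{1,\frac12\sqrt{\chi^2}\}\le2\sqrt\zeta$. Thus, for $F\in\mathcal H_N$,

$$
|\mathbb P_\Pi(F)-\mathbb P_0(F)|\le2\sqrt K\,g\,r\sqrt{N/D}. \tag{8}
$$

This also holds for $N=0$.

**Regret on a bad event.** Let $B$ be as in Lemma 2, with $d\le n\le T$, and put $n'=\lceil n\rceil$. Given $\theta$, the average of $\max_a\langle x_{t,a},\theta\rangle$ over $t\le n'$ has mean $\mu_Kr$. By the Gaussian Poincaré inequality, its variance is at most $r^2/n$. Its expectation on $B$ is therefore at least $\mu_Kr\,\mathbb P_\Pi(B)-r/\sqrt n$.

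Let $\mu$ be the posterior mean of $\theta$ given $\mathcal H_N$ and all contexts. The first inequality in (2), with the chosen contexts in place of the actions, gives $\mathbb E_\Pi\|\mu\|^2\le Kr^4N/d$.

Let $X$ be the $n'K\times d$ matrix of all contexts in the first $n'$ rounds. The standard bound for Gaussian matrices gives

$$
\mathbb E\|X\|_{\rm op}^2\le(\sqrt{n'K}+\sqrt d)^2+1\le CKn' .
$$

The expectation on $B$ of the learner's average mean reward over these rounds is thus at most

$$
\mathbb E_\Pi\frac{\|X\|_{\rm op}\|\mu\|}{\sqrt{n'}}\le CKr^2\sqrt{N/D}.
$$

Combining the two estimates yields

$$
\mathbb E_\Pi R_T\ge nr\Big(\mu_K\mathbb P_\Pi(B)-CKr\sqrt{N/D}-n^{-1/2}\Big). \tag{9}
$$

For $n>T$, the event $B$ is empty and (9) is trivial.

**Conclusion.** If the claimed rate $\Psi$ is below a universal constant, the first round suffices: under the prior of radius one, its expected regret is $\mu_K$.

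Otherwise, repeat the proof of Theorem 1 with (8) and (9) in place of Lemmas 1 and 2. Multiply every radius by $c'/K$, for a sufficiently small universal constant $c'$. This absorbs the factors $2\sqrt K$ and $CK$.

All nonzero values of $N$ and $n$ in that proof are at least $\Psi\ge d$, as (8) and (9) require. Moreover, $T_m^{-1/2}\le4^{-\nu_m}\Psi^{-1/2}\le\mu_Kp_m/2$ once $\Psi$ exceeds a universal constant, so the last term in (9) is absorbed as well. The same holds in the case $\lambda_h<1$, where $n=T\ge\Psi$. Each case gives regret at least $c\Psi/K$, which proves Theorem 3. ∎
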